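# Dynamic Regret of MDPs with Adversarial Transitions: Only the Comparator Needs to Be Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic MDPs whose losses and transition kernels both change arbitrarily between episodes. The learner observes its trajectory and the full loss function, but never the kernel. We show that dynamic regret can be controlled by the comparator alone, through the path length $\bar P_K$ of its occupancy measure on state-action-next-state triples. Changes of the kernel at pairs that the comparator does not visit cost nothing.

For tabular MDPs with $S$ states, $A$ actions, horizon $H$, $K$ episodes and an oblivious adversary, we give an efficient algorithm with expected dynamic regret $\widetilde O(H\sqrt{SAK(H+\bar P_K)})$. It does not need to know $\bar P_K$. For $H\ge3$, $S\ge4H$ and $K\ge SA$, this rate (capped at $HK$) is optimal up to logarithms when $\bar P_K\ge H$, and up to a further $\sqrt H$ otherwise. Given a bound on $\bar P_K$, the corresponding rate also holds against an adaptive adversary.

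For linear MDPs and an oblivious adversary, a computationally inefficient algorithm has $\sqrt K$-type expected regret that is only logarithmic in $S$. This bound is polynomial in the dimension, $A$, $H$ and the number of changes of the comparator's occupancy measure. For linear mixture MDPs, we prove that such a bound is impossible.

## Introduction

Online reinforcement learning is usually posed as repeated interaction with a Markov decision process (MDP). Since Even-Dar, Kakade, and Mansour (2009), a large literature has allowed an adversary to choose the losses. A changing environment calls for a changing benchmark, so Zhao, Li, and Zhou (2022) compare the learner's policies $\pi_k$ with an arbitrary sequence $\pi_k^c$:

$$\text{D-Reg}_K=\sum_{k=1}^K L_k(\pi_k)-\sum_{k=1}^K L_k(\pi_k^c),\tag{1}$$

where $L_k$ is the expected loss in episode $k$. A good bound grows with the path length $\bar P_K$ of the comparator's occupancy measures.

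Li, Zhao, and Zhou (2024a) obtained the optimal dependence on $K$ and $\bar P_K$ when both the kernel and $\bar P_K$ are unknown. Their tabular bound is $\widetilde O(HS\sqrt{AK}+\sqrt{HK(H+\bar P_K)})$. They treat the two unknowns separately: an ensemble follows the comparator, and confidence sets capture the kernel.

This leaves an asymmetry. The losses may change freely, but the dynamics may not change at all. Methods that allow the dynamics to change typically pay for every change, wherever it occurs. A single erratic state-action pair then makes their guarantees vacuous, even if a good policy never uses it.

The quantity $\bar P_K$ still makes sense when the kernel changes, and it records only the changes that the comparator experiences. We ask whether it is enough. For example, a network may contain one reliable route while all other links are manipulated. The learner is not told which route is reliable. Manipulated links can have the same failure rates as reliable ones while being correlated with each other and with the losses.

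With full-information losses, we obtain the following answers for the three models of Li, Zhao, and Zhou (2024a).

- **Tabular MDPs.** Against an oblivious adversary, an efficient algorithm has expected regret $\widetilde O(H\sqrt{SAK(H+\bar P_K)})$ without knowing $\bar P_K$ (Theorem 2). With a known bound on $\bar P_K$, the rate holds with high probability against an adaptive adversary (Theorem 3). Under mild size conditions, it is optimal in all five parameters once $\bar P_K\ge H$ (Theorem 4).
- **Linear MDPs.** Against an oblivious adversary, an exponential-time algorithm has expected regret $\widetilde O(dH^2\sqrt{(d+H)AK(1+N_K)})$. Here $d$ is the dimension and $N_K$ is the unknown number of changes of the comparator's occupancy measure (Theorem 5).
- **Linear mixture MDPs.** No bound $\mathrm{poly}(d,H,A,\log S)K^{1-c}$ with $c>0$ is possible, even when $\bar P_K=0$. The same construction shows that the tabular result fails under bandit loss feedback, or if path length is measured on pairs instead of triples (Theorem 6).

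Our algorithms build no confidence sets. They keep nonnegative weights on claims about the dynamics, and these claims bet on the observed transitions. The comparator's claims are true, so its bets are fair whatever the stakes. This makes the learner's forecasts optimistic on average. Any amount by which the forecasts exceed the learner's reward is paid out of the total weight, which cannot become negative.

After discussing related work and the setup, we turn these two properties into a general framework and then treat the three models in turn.

## Related Work

**RL with Adversarial Losses.** For a fixed unknown kernel, Rosenberg and Mansour (2019) proved static regret $\widetilde O(HS\sqrt{AK})$. Tiapkin, Chzhen, and Stoltz (2025) improved the dependence on $S$ to $\sqrt S$. Li and Tsuchiya (2026) and Zhang (2026b) reached the optimal leading term $\widetilde O(H\sqrt{SAK})$, even with bandit feedback. Both add temporal-difference corrections to the loss of an occupancy-measure learner, and our gain vector (7) is a variant of that of Li and Tsuchiya. Their iterates are constrained by estimates of a fixed kernel. We remove all constraints and control the variance with a threshold. For linear MDPs with a fixed kernel, see Cassel and Rosenberg (2024).

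**RL with Changing Transitions.** Wei and Luo (2021) adapt to the number or total size of changes of the whole MDP. Jin et al. (2023) allow adversarial losses and pay additively for the total corruption of the kernel. These measures can be linear in $K$ while $\bar P_K=0$. With no restriction on the comparator, the regret is exponential in the horizon (Tian et al. 2021; Wang et al. 2026). Schlisselberg, Lancewicki, and Mansour (2026) confine the adversary to some of the steps.

Tian et al. (2021) and Appel and Kosoy (2025) obtain polynomial regret against a worst-case value. That benchmark covers our special case of a fixed loss and $\bar P_K=0$, but not adversarial losses or moving comparators. Appel and Kosoy also use partial models and a betting market, and we owe that viewpoint to them.

**Dynamic Regret.** Li, Zhao, and Zhou (2024b) removed the polynomial dependence on $S$ for linear mixture MDPs with a fixed kernel. For multi-armed bandits, Zhang (2026a) showed how to adapt to an unknown number of switches. Algorithm 1 follows Zhang's design: randomized challengers on dyadic intervals earn credit that pays for doubling a step size. We also use the Prod update (Cesa-Bianchi, Mansour, and Stoltz 2007), fixed share (Herbster and Warmuth 1998), the variance bonus of Exp3.P (Auer et al. 2002), and the passage from intervals to path length (Luo and Schapire 2015).

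## Problem Setup

**Episodic Adversarial MDPs.** The $S$ states are divided into layers $1,\dots,H+1$, of which the first and last are single states $s_1$ and $s_{H+1}$. There are $A\ge2$ actions and $K\ge2$ episodes. We write $e=(s,a)$ for a pair with $s$ nonterminal. A kernel sends each pair to a distribution on the next layer, and $[PV](e)=\sum_{s'}P(s'|e)V(s')$.

Episode $k$ has its own kernel $P_k$ and loss $\ell_k(e)\in[0,1]$. An *oblivious* adversary fixes all of them in advance. An *adaptive* adversary may base them on earlier episodes. The learner chooses a Markov policy $\pi_k$ and observes a trajectory $e_h=(s_h,a_h)$, $h\le H$, drawn under $P_k$. It then observes all of $\ell_k$.

We work with rewards $r_k=1-\ell_k$ and values $J_k(\pi)=H-L_k(\pi)$, and write $J_k^c=J_k(\pi_k^c)$. Let $\iota=\log(SAK)$. The notation $\widetilde O$ hides powers of $\iota$.

**Occupancy Measure.** Let $q^{P,\pi}(e,s')$ be the probability of visiting $e$ and then $s'$. For any function $x$ on triples, $x(e)$ denotes $\sum_{s'}x(e,s')$. If $V(s_{H+1})=0$, telescoping gives

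$$J_k(\pi)-V(s_1)=\sum_{s,a,s'}q^{P_k,\pi}(s,a,s')\,[r_k(s,a)+V(s')-V(s)].\tag{2}$$

**Dynamic Regret.** Put $q_k^c=q^{P_k,\pi_k^c}$. For an interval $I=[t,t']$ of episodes, define

$$\bar P_I=\sum_{k=t+1}^{t'}\sum_{e,s'}|q_k^c(e,s')-q_{k-1}^c(e,s')|.$$

Let $\bar P_K=\bar P_{[1,K]}$, and let $N_K$ be the number of $k\ge2$ with $q_k^c\ne q_{k-1}^c$. For a fixed kernel, $\bar P_K$ is exactly the measure used by Li, Zhao, and Zhou (2024a). For a changing kernel, even a fixed policy may have a long path. Our bounds are informative when some good policy sequence has a short one.

## A General Framework

In this section the adversary is oblivious and a comparator sequence is fixed. Each model will declare certain intervals *stable*, in such a way that subintervals of stable intervals are stable. We often use the inequality $\log(1+z)\ge z-z^2$ for $z\ge-1/2$.

**Base Learners.** A base learner has a step size $\eta$ and can be started at any episode $k_0$. Before episode $k$ it holds a *wealth* $W_k$ and proposes a possibly random policy, whose mean value we denote by $J_k^\circ$. It is then *played* or left *idle*, by a randomized rule depending only on the past.

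It sees $\ell_k$ in either case, and sees the trajectory only if played. It reports a *forecast* $v_k\in[0,H]$, determined by $\ell_k$ and its earlier observations. It also reports a *credit* $\Delta_k$, which is zero when it is idle.

**Definition 1.** Let $B\ge10H^2$, $G\ge10\iota$ and $\eta_0=\sqrt{G/(BK)}$. A base learner is *$(B,G)$-certified* if the following hold for every $\eta\in[\eta_0,H/B]$, every starting history and every rule for playing it.

- **(C1) Solvency.** $W_{k_0}\le\eta B$, $\ 0\le W_{k+1}\le W_k+\Delta_k+\eta B$, and $\Delta_k\le B/(5H)$.
- **(C2) Honest credit.** Given the past and given that it is played, $\mathbb E\Delta_k\le J_k^\circ-v_k$ and $\mathbb E\Delta_k^2\le B$.
- **(C3) Optimism.** There is a random $\Gamma\ge0$ with $\mathbb E\Gamma\le G$ such that every stable $I\subseteq[k_0,K]$ satisfies $\sum_{k\in I}(J_k^c-v_k)\le\Gamma/\eta+\eta B|I|$.

In this range of step sizes,

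$$\frac1{\eta K}\le\frac{\eta B}{10},\qquad \eta H\le\frac1{10},\qquad\text{and (C1) implies }\ \eta W_k\le K.\tag{3}$$

**Adapting the Step Size.** Let $\mathcal H=\{2^i\eta_0:i\ge0\}\cap(0,H/B]$, $n=1+\lfloor\log_2K\rfloor$ and $N=n^2$. Then $|\mathcal H|\le n$. A dyadic interval is a subset of $[1,K]$ of the form $[m2^i+1,(m+1)2^i]$. Each episode lies in at most $n$ of them, and each interval is a disjoint union of at most $2n$ of them. If $\mathcal H$ is empty, the algorithm plays arbitrarily.

> **Algorithm 1: Overall framework**
>
> The first phase has $\eta=\eta_0$. Each phase starts a new base learner with step size $\eta$, called the *leader*, and sets $\Theta=32N^2\eta BK$. The symbols $v_k,\Delta_k,W_k$ refer to the leader. In episode $k$:
>
> 1. For each dyadic $I$ starting at $k$ and each $\eta'\in\mathcal H$ with $\eta'\ge\eta$, independently with probability $\eta/\eta'$, launch a *challenger* $j$. This is a base learner with step size $\eta_j=\eta'$ that lives during $I$. Set $\lambda_j=1/K$.
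> 2. Play the leader with probability $1/2$, and each living challenger $j$ with probability $\lambda_j/(2N)$. With the remaining probability, follow the leader's proposal but leave it idle.
> 3. Set $\hat J_k=v_k+2\Delta_k$ and $z_{k,j}=v_{k,j}-\hat J_k$.
> 4. For each living $j$, compute $\tilde\lambda=\lambda_j(1+\eta_jz_{k,j})$, record the *profit* $o_{k,j}=(\tilde\lambda-1)_+/\eta_j$, and set $\lambda_j=\min\{1,\tilde\lambda\}$.
> 5. Let $O_k$ be the phase's total profit so far. If $W_{k+1}+O_k\ge\Theta$ and $2\eta\in\mathcal H$, discard all learners and begin a phase with step size $2\eta$.

By (C1), $\eta_jz_{k,j}\ge-\frac HB(H+\frac{2B}{5H})\ge-\frac12$. Hence $\lambda_j\in(0,1]$, and step 2 is well defined.

**Theorem 1.** *Suppose the adversary is oblivious and the base learner is $(B,G)$-certified. If $[1,K]$ splits into $M$ stable intervals, then Algorithm 1, which does not know $M$, satisfies*

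$$\mathbb E[\text{D-Reg}_K]=O\big(\sqrt{MGBK}\,\log^5K\big).$$

*Proof.* If $\sqrt M\eta_0>H/B$, then $\sqrt{MGBK}>HK$ and there is nothing to prove. Otherwise let $\eta^*$ be the largest element of $\mathcal H$ not exceeding $\sqrt M\eta_0$. Both $\eta^*BK$ and $MG/\eta^*$ are at most $2\sqrt{MGBK}$.

Fix a phase with step size $\eta$, and condition on the history before its first episode $k_0$. Let $\tau$ be its last episode and $R(\eta)$ its expected regret. For the analysis, continue the phase to episode $K$ with step 5 disabled. This changes nothing up to $\tau$.

*Step 1: accounting.* Condition on the past and on the launches in episode $k$. By (C2), $\mathbb E\hat J_k\le J_k^\circ$ and $\mathbb E\Delta_{k,j}\le\frac{\lambda_j}{2N}(J_{k,j}^\circ-v_{k,j})$. The mean reward in the episode is therefore at least

$$\mathbb E\Big[\hat J_k+\frac1{2N}\sum_j\lambda_jz_{k,j}+\sum_j\Delta_{k,j}\Big].$$

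Consider any initial part of the life $I$ of challenger $j$. Over that part, (C1) gives $\sum_k\Delta_{k,j}\ge-2\eta_jB|I|$. Each update changes $\lambda_j$ by $\eta_j(\lambda_jz_{k,j}-o_{k,j})$, so by (3),

$$\sum_k\lambda_jz_{k,j}\ge\sum_ko_{k,j}-\frac1{\eta_jK}\ge\sum_ko_{k,j}-\eta_jB.$$

The negative terms total at most $3\eta_jB|I|$, and the launch probability is $\eta/\eta_j$. Summing over all possible challengers and stopping at $\tau$ gives

$$R(\eta)\le\mathbb E\Big[\sum_{k=k_0}^\tau(J_k^c-\hat J_k)-\frac{O_\tau}{2N}\Big]+3N\eta BK.\tag{4}$$

For the leader, (C1) and (C3) show that every stable $I=[t,t']\subseteq[k_0,K]$ satisfies

$$\sum_{k\in I}(J_k^c-\hat J_k)\le\Gamma/\eta+3\eta B|I|+2W_t-2W_{t'+1}.\tag{5}$$

*Step 2: phases with $\eta\ge\eta^*$.* Sum (5) over the at most $M$ stable parts of $[k_0,\tau]$ and substitute in (4). If the phase ends by doubling, then $W_{\tau+1}+O_\tau\ge\Theta$. Thus

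$$R(\eta)\le MG/\eta+8N\eta BK-16N\eta BK\cdot\Pr[\text{the phase ends by doubling}].$$

In expectation, the negative term cancels the middle term of the next phase. All these phases together contribute at most $2MG/\eta^*+8N\eta^*BK$.

*Step 3: phases with $\eta<\eta^*$.* Split $[k_0,K]$ into at most $2nM$ stable dyadic pieces. For a piece $I$, put $D_I=[\sum_{k\in I}(J_k^c-\hat J_k)]_+$. Call $I$ *reached* if its first episode $t$ is at most $\tau$. In that case $W_t\le\Theta$. By (5), the sum over any initial part of a reached piece is at most

$$D^*=\Gamma/\eta+3\eta BK+2\Theta.$$

Since $G/\eta\le\eta BK$, we have $\mathbb ED^*\le3\Theta$. The sum in (4) is at most $D^*+\sum_{\text{reached}}D_I$.

Let $\xi_I$ indicate that the challenger for $(I,\eta^*)$ is launched, and let $\rho=\eta/\eta^*$. The leader is played with probability $1/2$ whatever the challengers do, and the adversary is oblivious. So, given the history before $I$, the variable $\xi_I$ is independent of $D_I$. That history determines whether $I$ is reached. Hence

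$$\rho\,\mathbb E\sum_{\text{reached}}D_I=\mathbb E\sum_{\text{reached}}\xi_ID_I.$$

Suppose this challenger $j$ is launched. In each episode, $\log\lambda_j$ increases by at least $\eta^*z_{k,j}-(\eta^*z_{k,j})^2-\eta^*o_{k,j}$. Its total increase is at most $\log K$. Combining this with (C3) for $j$ gives $D_I\le\sum_{k\in I}o_{k,j}+Z_I$, where

$$Z_I=\frac{\Gamma_j+\log K}{\eta^*}+\eta^*B|I|+\eta^*\sum_{k\in I}z_{k,j}^2.$$

By (C2), $\mathbb Ez_{k,j}^2\le2H^2+8B\le9B$. Therefore $\mathbb E[\xi_IZ_I]\le\rho(2G/\eta^*+10\eta^*B|I|)$.

The pieces that end before $\tau$ have total profit at most $\Theta$. The only other reached piece is the one containing $\tau$, and it has $D_I\le D^*$. Thus

$$\mathbb E\sum_{\text{reached}}D_I\le\frac{4\Theta}\rho+\frac{4nMG}{\eta^*}+10\eta^*BK.$$

Since $\Theta/\rho=32N^2\eta^*BK$, we get $R(\eta)=O(n^4\sqrt{MGBK})$. There are at most $n$ phases. ∎

## The Tabular MDP Case

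The base learner keeps one positive weight per triple. The weights are not normalized and satisfy no flow constraints. Set $B=10H^2SA$ and $G=10H\iota$.

> **Algorithm 2: Base learner (tabular MDPs)**
>
> Let $\gamma=9\eta H^2$ and $\alpha=1/(S^2AK)$. Initially $x(e,s')=\alpha$ for every triple. In episode $k$:
>
> 1. Set $W_k=\|x\|_1/\eta$ and propose $\pi(a|s)\propto x(s,a)$.
> 2. After seeing $\ell_k$, compute backward from $V(s_{H+1})=0$:
> $$\begin{aligned}y(e)&=\sum_{s'}x(e,s')V(s'),& w(e)&=\frac{\mathbf 1\{y(e)>\gamma\}}{x(e)},\\ c(e)&=w(e)(y(e)-\gamma),& V(s)&=\sum_a\pi(a|s)\,[r_k(s,a)+c(s,a)].\end{aligned}\tag{6}$$
> 3. Report $v_k=V(s_1)$. If played, report $\Delta_k=\sum_h[V(s_{h+1})-c(e_h)]$.
> 4. Let $\chi_k(e)$ indicate that the learner was played and visited $e=(s,a)$, and let $Y_e$ be the state that followed. Define
> $$g_k(e,s')=r_k(e)+V(s')-V(s)+\chi_k(e)\big[w(e)(V(Y_e)-V(s'))+\gamma w(e)^2\big].\tag{7}$$
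> 5. Update $x\leftarrow x(1+\eta g_k)+\alpha$ coordinatewise.

The stake $w(e)$ may be far from the inverse probability of visiting $e$. This causes no bias for the comparator, whose bet has mean zero at any stake. A large stake does cause variance, which the term $\gamma w(e)^2$ compensates. Subtracting $\gamma$ in (6) pays for that compensation exactly.

The next two lemmas hold for $\eta\in[\eta_0,H/B]$. They also hold against an adaptive adversary, with $(P_k,\ell_k)$ included in the past of episode $k$.

**Lemma 1.** *Algorithm 2 satisfies (C1) and (C2).*

*Proof.* If the weights are positive, backward induction gives $0\le V\le H-h+1$ on layer $h$. If $w(e)>0$, then $\gamma<y(e)\le Hx(e)$, so $w(e)\le H/\gamma$. Hence $\eta g_k\ge-\eta H-1/9\ge-1/2$, and the weights stay positive.

We now bound $\langle x,g_k\rangle$. Since $\pi\propto x$, the terms of (7) outside the bracket contribute

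$$\sum_e[y(e)-x(e)c(e)]=\sum_e\min\{y(e),\gamma\}\le\gamma SA.$$

A visited pair with $w(e)>0$ has $x(e)w(e)=1$, so its bracket contributes

$$V(Y_e)-w(e)y(e)+\gamma w(e)=V(Y_e)-c(e).$$

A visited pair with $w(e)=0$ contributes $0\le V(Y_e)-c(e)$. There are at most $S^2A$ triples, so by (3),

$$W_{k+1}\le W_k+\Delta_k+\gamma SA+\frac1{\eta K}\le W_k+\Delta_k+\eta B.$$

Also $W_{k_0}\le1/(\eta K)\le\eta B$ and $\Delta_k\le H^2\le B/(5H)$. This proves (C1).

When the learner is played,

$$\Delta_k=\Big(\sum_hr_k(e_h)-v_k\Big)+\sum_h[V(s_h)-r_k(e_h)-c(e_h)].\tag{8}$$

The first term has mean $J_k^\circ-v_k$ and magnitude at most $H$. The second is a sum of $H$ martingale differences bounded by $H$. Thus $\mathbb E\Delta_k^2\le4H^3\le B$, which completes (C2). ∎

**Lemma 2.** *There is a random $\Lambda\ge0$ with $\mathbb Ee^\Lambda\le e^{2\iota}$ such that, for all comparator sequences and all intervals $I\subseteq[k_0,K]$ simultaneously,*

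$$\sum_{k\in I}(J_k^c-v_k)\le\frac{(H+\bar P_I)(2\iota+\Lambda)}\eta+2\eta H^3|I|.$$

*Proof.* By (3), all weights lie in $[\alpha,K]$. Taking logarithms in step 5 shows that, for every triple and interval,

$$\sum_{k\in I}(g_k-\eta g_k^2)(e,s')\le\frac{\log(K/\alpha)}\eta\le\frac{2\iota}\eta.\tag{9}$$

Since $\gamma w\le H$, we have $g_k^2\le2H^2+8H^2\chi_kw^2$. Define

$$Z_k(e)=\chi_k(e)\big[w(e)([P_kV](e)-V(Y_e))-\eta H^2w(e)^2\big].$$

Now average (7) under $q_k^c(e,s')=q_k^c(e)P_k(s'|e)$, which has total mass $H$. By (2),

$$J_k^c-v_k\le\langle q_k^c,g_k-\eta g_k^2\rangle+\sum_eq_k^c(e)Z_k(e)+2\eta H^3.\tag{10}$$

Neither $V$ nor $w$ depends on the current trajectory. Hoeffding's lemma therefore shows that $e^{\eta Z_k(e)}$ has conditional mean at most one. Put

$$\Lambda=\log\Big(1+\sum_{e,I}\exp\Big(\eta\sum_{k\in I}Z_k(e)\Big)\Big).$$

Then $\mathbb Ee^\Lambda\le1+SAK^2\le e^{2\iota}$, and every interval sum of $Z_k(e)$ is at most $\Lambda/\eta$.

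Finally, suppose that all interval sums of a sequence $b_k$ are at most $C\ge0$, and let $u_k\ge0$. For $\theta>0$, the set $\{k\in[t,t']:u_k>\theta\}$ is a union of intervals, each starting at $t$ or at an upcrossing of $\theta$. Integrating over $\theta$ gives

$$\sum_{k=t}^{t'}u_kb_k\le C\Big(u_t+\sum_{k=t+1}^{t'}|u_k-u_{k-1}|\Big).$$

Apply this to each triple in (10), using (9), and to each pair. The pair marginals have path length at most $\bar P_I$, so the lemma follows. ∎

**Theorem 2.** *Against an oblivious adversary, Algorithm 1 with Algorithm 2 as base learner satisfies, for every comparator sequence,*

$$\mathbb E[\text{D-Reg}_K]=O\Big(H\sqrt{SAK(H+\bar P_K)\,\iota}\;\log^5K\Big).$$

*It does not use $\bar P_K$, and it takes $O(S^2A\log^2K)$ arithmetic operations per episode.*

*Proof.* Call $I$ stable if $\bar P_I\le H$. Lemma 2 gives (C3) with $\Gamma=2H(2\iota+\Lambda)$, and $\mathbb E\Gamma\le8H\iota$ by Jensen's inequality. Choosing maximal stable intervals from left to right gives $M\le1+\bar P_K/H$. Now apply Lemma 1 and Theorem 1. At most $N+1$ base learners run at once, and each takes $O(S^2A)$ operations. ∎

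**Theorem 3.** *Let $p\ge0$ and $\delta\in(0,1)$ be given, and let the adversary be adaptive. Play Algorithm 2 in every episode with $\eta=\sqrt{(H+p)\log(SAK/\delta)/(H^2SAK)}$, or play arbitrarily if this exceeds $H/B$. With probability at least $1-\delta$, all comparator sequences with $\bar P_K\le p$ satisfy*

$$\text{D-Reg}_K=O\Big(H\sqrt{SAK(H+p)\log(SAK/\delta)}\Big).$$

*Proof.* If $\eta>H/B$, the bound is $\Omega(HK)$ and holds trivially. Otherwise, Markov's inequality gives $\Lambda\le2\iota+\log(2/\delta)$ with probability at least $1-\delta/2$. Lemma 2 then bounds $\sum_k(J_k^c-v_k)$ by the stated order.

By (C1), $\sum_k\Delta_k\ge-2\eta BK$. Apply the Azuma–Hoeffding inequality to both terms of (8). With probability at least $1-\delta/2$,

$$\sum_k[v_k-J_k(\pi_k)]\le2\eta BK+O\big(H\sqrt{HK\log(4/\delta)}\big).$$

Adding the two bounds proves the theorem. ∎

**Remark 1.** For a fixed kernel, Theorem 2 improves the bound of Li, Zhao, and Zhou (2024a) when $H+\bar P_K\ll S$, and is weaker for longer paths. At $\bar P_K=0$, it is a factor $\sqrt H$ above the optimal fixed-kernel static rate.

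**Remark 2.** Bandit feedback can be handled if changes of the comparator's losses are also counted. Round each observed loss to a bit with the same mean, and record it with the next state in an inserted layer. The loss function is then fixed and known, while $S$ and $H$ grow by constant factors. Theorem 2 applies to the path length of the comparator's law of $(s,a,\text{bit},s')$. In particular, if the whole MDP changes $m$ times, we obtain $\widetilde O(\sqrt{H^3SAK(1+m)})$ regret against the per-episode optimal policies. This recovers the dependence on $K$ and $m$ in Wei and Luo (2021).

The next result shows that $SA$ must multiply $\bar P_K$ once the kernel can change. The proof is the standard bandit argument of Auer et al. (2002).

**Theorem 4.** *Let $H\ge3$, $S\ge4H$, $K\ge SA$ and $p\ge0$. For every algorithm, there is an oblivious instance with a fixed known loss, and a comparator with $\bar P_K\le p$, such that*

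$$\mathbb E[\text{D-Reg}_K]=\Omega\big(\min\{HK,\ H\sqrt{SAK(1+p)}\}\big).$$

*Proof.* The initial state leads uniformly to one of $S'=S-2H+2\ge S/2$ states. Layers $3,\dots,H$ form two absorbing chains, one good and one bad. Bad states have loss one, and all other losses are zero.

Use $M=\min\{1+\lfloor p/2\rfloor,\lfloor K/(SA)\rfloor\}$ blocks of length $m=\lfloor K/M\rfloor$, keeping the last kernel for any remaining episodes. Let $\epsilon=\sqrt{S'A/(32m)}\le1/4$. In each block, each second-layer state receives an independent uniform best action. That action enters the good chain with probability $1/2+\epsilon$, and the others do so with probability $1/2$.

The comparator uses the best actions, and a fixed action elsewhere. It is optimal in every episode. Only its second-layer triples change, so $\bar P_K\le2(M-1)\le p$.

Fix a block and a second-layer state $s$, and condition on all other best actions. Compare with the instance in which $s$ has no best action in this block. Each use of the best action at $s$ contributes at most $4\epsilon^2$ to the relative entropy, and $s$ is visited $m/S'$ times in expectation. By Pinsker's and Jensen's inequalities, in each episode of the block the mean probability assigned to the best action is at most

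$$1/A+\sqrt{2\epsilon^2m/(S'A)}\le3/4.$$

The average regret is thus at least $(H-2)\epsilon mM/4=\Omega(H\sqrt{SAKM})$. Some realization of the best actions attains this average. ∎

## The Linear MDP Case

**Definition 2.** The kernels form a *linear MDP sequence* if there is a known map $\phi(e)\in\mathbb R^d$ such that $P_k(\cdot|e)=\mu_{k,h}\phi(e)$ for every pair $e$ in layer $h$. The matrices $\mu_{k,h}$ are unknown and may change arbitrarily with $k$.

As in Li, Zhao, and Zhou (2024a), the losses need not be linear. We may assume $d\le SA$.

In each layer, choose a basis of the feature span that has maximal volume among bases made of features. This is a barycentric spanner (Awerbuch and Kleinberg 2008). By Cramer's rule, all features have coordinates in $[-1,1]$ in this basis. After changing basis and padding with zeros, we may therefore assume that $\phi(e)\in[-1,1]^d$ and that every column $\mu_{k,h,i}$ is a probability vector.

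Let $\mathcal M$ be the polytope of all collections $(\mu_{h,i})$ of probability vectors that define a valid kernel. Since $P_k(s'|e)\le\sum_i\mu_{k,h,i}(s')$, each episode satisfies the following coverability bound, in the sense of Xie et al. (2023):

$$\sum_eq_{\max}(e)\le HdA,\qquad\text{where }\ q_{\max}(e)=\max_\pi q^{P_k,\pi}(e).\tag{11}$$

**Agents.** Call an interval stable if $q_k^c$ is constant on it. On such an interval, the kernel is constant on the span of the comparator's features. We place weights on guesses of this span.

An *agent* $f$ consists of a starting episode $t\ge k_0$ and, for each layer $h$, two objects:

- a subspace $U_h$ spanned by features of that layer;
- a vector $\bar\phi_h\in[-1,1]^d$ whose entries are multiples of $1/(dH^2K)$.

The set $\mathcal F$ of agents has $\log|\mathcal F|=O(dH\iota)$. Agent $f$ enters at episode $t$ with weight $x_f=1/(K|\mathcal F|)$, and all sums range over agents that have entered. We say that $f$ *claims* a pair $e$ of layer $h$, written $e\in f$, if $\phi(e)\in U_h$.

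Each agent holds a policy $\pi^f$ and a model $\mu^f\in\mathcal M$ with kernel $P^f$. After seeing $\ell_k$, it computes backward from $V^f(s_{H+1})=0$:

$$Q^f(e)=\mathbf 1\{e\in f\}\big(r_k(e)+[P^fV^f](e)\big),\qquad V^f(s)=\sum_a\pi^f(a|s)Q^f(s,a).$$

**Disagreement.** Fix a pair $e$ and let $x(e)=\sum_{f\ni e}x_f$. In this paragraph and in (13), a bar denotes the average over claimants of $e$, with weights $x_f/x(e)$. For a claimant $f$, let $\sigma_f$ be the total variation distance between $P^f(\cdot|e)$ and the average $\bar P$. Define

$$u_f(s')=\sigma_f\mathbf 1\{P^f(s'|e)>\bar P(s')\},\qquad T(e)=\sum_{f\ni e}x_f\sigma_f^2.$$

Both $u_f-\bar u$ and $P^f-\bar P$ have weighted sum zero, and $(P^f-\bar P)u_f=\sigma_f^2$. So for *every* next state $Y$,

$$\sum_{f\ni e}x_f\big[(u_f-\bar u)(Y)-[P^f(u_f-\bar u)](e)\big]=-T(e).\tag{12}$$

Each agent regards its own bet as fair, but agents that disagree lose weight collectively.

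> **Algorithm 3: Base learner (linear MDPs)**
>
> Let $B=200H^4dA$, $\beta=10\eta H$, $\gamma=2\beta H$ and $\theta=1/(16\beta)$. In episode $k$:
>
> 1. Set $X=\sum_fx_f$, $W_k=X/\eta$ and $p_f=x_f/X$. Draw $\hat f\sim p$ and propose $\pi^{\hat f}$.
> 2. Report $v_k=\big[\sum_fp_fV^f(s_1)-\eta B/(2X)\big]_+$.
> 3. If the learner is played and $v_k>0$, place bets. At each $e=e_h$ with claimants, let $w=\mathbf 1\{e\in\hat f,\ x(e)\ge\gamma\}/x(e)$. For $f\ni e$, set
> $$\psi_{f,h}=wV^{\hat f}+\theta(u_f-\bar u),\qquad\rho_{f,h}=Hw+\theta(\sigma_f+\bar\sigma).\tag{13}$$
> In all other cases $\psi_{f,h}=0$ and $\rho_{f,h}=0$.
> 4. Update $x_f\leftarrow x_f(1+\eta g_f)$, where
> $$g_f=V^f(s_1)-v_k+\sum_hb_{f,h},\qquad b_{f,h}=\psi_{f,h}(s_{h+1})-[P^f\psi_{f,h}](e_h)+\beta\rho_{f,h}^2.$$
> 5. Update each $\pi^f(\cdot|s)$ by entropic follow-the-regularized-leader (FTRL), with rate $\eta$ and gain $Q^f(s,\cdot)$. Update $\mu^f$ by entropic FTRL on $\mathcal M$, with rate $\eta H/(2d)$ and gain blocks $y^f_{h,i}=\bar\phi_{h,i}V^f-\phi_i(e_h)\psi_{f,h}$.

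If no bets are placed, $\Delta_k=0$. Otherwise $\Delta_k=\sum_h\delta_h$, where, at $e=e_h$,

$$\delta_h=\mathbf 1\{e\in\hat f\}\Big[V^{\hat f}(s_{h+1})-[P^{\hat f}V^{\hat f}](e)+H\sigma_{\hat f}+H\min\Big\{1,\frac\gamma{x(e)}\Big\}\Big]-\min\Big\{H,\frac{\theta T(e)}2\Big\}.$$

Entropic FTRL with rate $\kappa$ maximizes $\kappa$ times the past linear gains plus the sum of the entropies of the blocks. We use its standard guarantee. On a compact convex set of tuples of probability vectors whose total entropy is at most $D$, its regret on any gain sequence is at most

$$D/\kappa+\kappa\sum_k\sum_{\text{blocks}}\|y_{k,\text{block}}\|_\infty^2.\tag{14}$$

This is Theorem 2.11 of Shalev-Shwartz (2012), with strong convexity supplied by Pinsker's inequality.

**Lemma 3.** *Algorithm 3 satisfies (C1) and (C2).*

*Proof.* Both the oscillation and the supremum norm of $\psi_{f,h}$ are at most $\rho_{f,h}$, and $\rho_{f,h}\le H/\gamma+2\theta\le1/\beta$. Hence $\eta g_f\ge-\eta H-1/10\ge-1/2$, and the weights stay positive.

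Suppose bets are placed. Jensen's inequality gives $\sum_fx_f\rho_{f,h}^2\le2H^2w+8\theta^2T(e)$. Together with (12), this yields

$$\sum_fx_fb_{f,h}\le x(e)w\big[V^{\hat f}(s_{h+1})-\bar PV^{\hat f}\big]+H\gamma w-\theta T(e)/2\le\delta_h.$$

For the last inequality, if $w>0$ use $|(\bar P-P^{\hat f})V^{\hat f}|\le H\sigma_{\hat f}$. If $w=0$ and $e\in\hat f$, then $x(e)<\gamma$ and the bracket in $\delta_h$ is nonnegative. If $e\notin\hat f$, only the terms in $T(e)$ remain.

In every episode, $\sum_fx_f(V^f(s_1)-v_k)\le\eta B/2$, and new agents add at most $1/(\eta K)$ to the wealth. Also $|\Delta_k|\le3H^2$. With (3), this proves (C1) and the second-moment bound.

It remains to bound $\mathbb E\Delta_k$. This is immediate if $v_k=0$, so assume $v_k>0$. Write $q_f=q^{P_k,\pi^f}$ and $q=\sum_fp_fq_f$. We bound three parts of $\sum_h\delta_h$.

First, by (2), $J_k(\pi^f)-V^f(s_1)$ is the mean of $\sum_h[r_k(e_h)+V^f(s_{h+1})-Q^f(e_h)]$ under $\pi^f$. The terms at unclaimed pairs are nonnegative. So the first two terms in the bracket contribute at most $J_k^\circ-\sum_fp_fV^f(s_1)$.

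Second, the last term in the bracket contributes at most

$$\sum_e\sum_{f\ni e}p_fq_f(e)\frac{H\gamma}{x(e)}\le\frac{H\gamma}X\sum_eq_{\max}(e).$$

Third, the Cauchy–Schwarz inequality gives

$$\sum_{f\ni e}p_fq_f(e)\sigma_f\le\min\Big\{q(e),\ \sqrt{q(e)q_{\max}(e)T(e)/X}\Big\}.$$

Use the first bound when $\theta T(e)/2\ge H$, and the second with the AM–GM inequality otherwise. The two remaining terms at $e$ then contribute at most $H^2q_{\max}(e)/(2\theta X)$.

By (11), the second and third parts total at most $10\beta H^2\cdot HdA/X=\eta B/(2X)$. Hence $\mathbb E\Delta_k\le J_k^\circ-v_k$. ∎

**Lemma 4.** *Algorithm 3 satisfies (C3) with $G=Cd(d+H)\iota$, for an absolute constant $C$.*

*Proof.* Let $q_k^c=q^c$ throughout $I=[t,t']$. Choose the agent $f$ that starts at $t$, whose $U_h$ is spanned by the features in the support of $q^c$, and whose $\bar\phi_h$ is nearest to the mean feature of $q^c$ in layer $h$. Let $P^*=P_t$, with parameter $\mu^*\in\mathcal M$.

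On the support of $q^c$, we have $P_k(\cdot|e)=q^c(e,\cdot)/q^c(e)$ for all $k\in I$. By linearity, $P_k=P^*$ at every pair that $f$ claims. By (2),

$$J_k^c-V^f(s_1)=\sum_eq^c(e)[Q^f(e)-V^f(s)]+\sum_eq^c(e)[(P^*-P^f)V^f](e).$$

Since $|b_{f,h}|\le2\rho_{f,h}$, we have $g_f^2\le2H^2+8H\sum_h\rho_{f,h}^2$. Rounding the mean features costs at most $1/K$. Substituting the definitions of $g_f$ and $y^f$ gives

$$\begin{aligned}J_k^c-v_k\le{}&(g_f-\eta g_f^2)+2\eta H^2+1/K\\&+\sum_eq^c(e)[Q^f(e)-V^f(s)]\\&+\langle\mu^*-\mu^f,y^f\rangle-\eta H\sum_h\rho_{f,h}^2\\&+\sum_h\big([P^*\psi_{f,h}](e_h)-\psi_{f,h}(s_{h+1})-\eta H\rho_{f,h}^2\big).\end{aligned}$$

We sum each of the four lines over $I$.

1. By (3), $x_f\le K$. The first line therefore sums to at most $\log(K^2|\mathcal F|)/\eta+2\eta H^2|I|+1$.
2. By (14) at each state, the second sums to at most $H\log A/\eta+\eta H^3|I|$.
3. Apply (14) with $D=Hd\log S$ and $\|y^f_{h,i}\|_\infty^2\le2H^2+2\rho_{f,h}^2$. The third sums to at most $2d^2\log S/\eta+\eta H^4|I|$.
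4. Let $Z_I$ be the sum of the fourth. The function $\psi_{f,h}$ is determined before $s_{h+1}$ is drawn, and it vanishes unless $e_h\in f$. So Hoeffding's lemma gives $\mathbb Ee^{\eta Z_I}\le1$. Let $\Lambda=\log(1+\sum_Ie^{\eta Z_I})$, where the sum is over stable intervals. Then $Z_I\le\Lambda/\eta$ and $\mathbb E\Lambda\le\log(1+K^2)$.

The terms proportional to $|I|$ total at most $\eta B|I|$. The others total at most $(O(d(d+H)\iota)+\Lambda)/\eta$. ∎

The horizon splits into $1+N_K$ stable intervals. Lemmas 3 and 4 and Theorem 1 therefore give the following result.

**Theorem 5.** *For a linear MDP sequence and losses chosen by an oblivious adversary, Algorithm 1 with Algorithm 3 as base learner satisfies, for every comparator sequence and without knowing $N_K$,*

$$\mathbb E[\text{D-Reg}_K]=O\Big(dH^2\sqrt{(d+H)AK(1+N_K)\,\iota}\;\log^5K\Big).$$

**Remark 3.** The number of states enters only through $\iota$, although the losses and the matrices $\mu_{k,h}$ are unrestricted. In other respects this result is weaker than the tabular one. It counts changes instead of measuring their size, and its running time is exponential in $dH$. We do not claim that its dependence on $d$, $H$ or $A$ is optimal.

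## The Linear Mixture MDP Case

**Definition 3.** The kernels form a *linear mixture sequence* if $P_k(s'|e)=\phi(s'|e)^\top\theta_{k,h}$ in layer $h$, with known $\phi(s'|e)\in[-1,1]^d$ and unknown $\theta_{k,h}\in[-1,1]^d$.

After rescaling, each such kernel is a $d$-bounded linear mixture MDP in the sense of Li, Zhao, and Zhou (2024a). For a fixed kernel, regret in this model is only logarithmic in $S$ (Li, Zhao, and Zhou 2024b). That is no longer possible when the kernel changes.

**Theorem 6.** *Let $A\ge2$, $n\ge2$ and $K=\lfloor A^n/2\rfloor$. In each setting below, every algorithm has expected regret at least $4^{-n}K/(4n)$ against a fixed policy, on some oblivious instance with $H\le n+3$.*

*(a) A linear mixture sequence with $d=nA+1$, $\log S=O(n\log A)$, a fixed known loss, and $\bar P_K=0$.*

*(b) A tabular MDP with $S=O(n)$ and $\bar P_K=0$, in which only the visited losses are observed.*

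*(c) A tabular MDP with $S=O(n)$ and a fixed known loss, in which the comparator's occupancy measure on pairs is constant.*

*Proof.* All three instances contain the same lock. Draw a secret word $a^*\in[A]^n$ uniformly. For each episode, draw an independent uniform $z\in\{0,1\}^n$ in advance. At step $h$ of the lock, action $a_h^*$ survives with probability $1/2$. Every other action survives exactly when $z_h=1$. Failure leads to a dead chain with no reward. The comparator plays $a^*$ in the lock and a fixed action elsewhere.

We may suppose that in each episode the learner first draws the word $j$ that it will play while it survives. Averaged over $z$, the survival indicators are fair coins for every $j$. Given survival through the lock, $z$ equals one on $R=\{h:j_h\ne a_h^*\}$ and is uniform elsewhere.

(a) Live states record the actions played so far. A survivor with word $j$ moves to a goal of reward one with probability $\frac12+\sum_h\vartheta_h(j_h)$, and otherwise dies. There are no other rewards. Here $\epsilon=2^{-n}/n$ and

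$$\vartheta_h(a)=\frac\epsilon n-\epsilon\,\mathbf 1\{a\ne a_h^*\}F_h(z),\qquad F_h(z)=\int_0^1\prod_{i\ne h}t^{z_i}(2-t)^{1-z_i}\,dt.$$

Since $0\le F_h\le2^{n-1}$, the probability lies in $[0,1]$. Each layer's kernel is affine in either $A$ survival probabilities or the $nA$ numbers $\vartheta_h(a)$. This gives a linear mixture sequence with $d=nA+1$.

For $j=a^*$, the goal probability after survival is $1/2+\epsilon$ for every $z$, so $\bar P_K=0$. For $j\ne a^*$ and $h\in R$, the mean of $F_h$ given survival is $\int_0^1t^{|R|-1}dt=1/|R|$. The goal probability given survival is then exactly $1/2$. So $a^*$ is better than every other word by $4^{-n}/n$.

(b) Use one live state per layer. The last one has reward $\mathbf 1\{z=0\}$, and all other rewards are zero. Again $\bar P_K=0$. A wrong word never receives or observes a positive reward, so the gap is $4^{-n}$.

(c) An initial fair coin leads either to the lock, with one live state per layer, or to a side chain of $n$ steps. In the side chain, every action survives with probability $1/2$. A survivor of the lock reaches the goal exactly when $z=0$. A survivor of the side chain reaches it exactly when $z\ne0$. The comparator reaches the goal with probability $2^{-n-1}$ for every $z$, and all its pair occupancies are constant. A wrong word reaches the goal only through the side chain, so the gap is $4^{-n}/2$.

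In each case, an episode with $j\ne a^*$ produces observations from a law $\nu_j$ that does not depend on $a^*$. Couple the real run with a run that always receives observations from $\nu_j$. The two agree until $a^*$ is first chosen. The second run is independent of $a^*$ and tries at most $K$ words, so $a^*$ is ever chosen with probability at most $K/A^n\le1/2$.

The average regret per episode is therefore at least half the gap, and every gap is at least $4^{-n}/(2n)$. Some realization of $a^*$ and of the vectors $z$ attains this average. ∎

**Remark 4.** Given $c>0$, fix $A$ with $\log4/\log A<c$ and let $n$ grow. Part (a) then excludes every bound $\mathrm{poly}(d,H,A,\log S)K^{1-c}$. Together with Theorem 5, this separates the two linear models. Parts (b) and (c) exclude every bound $\mathrm{poly}(S,A,H)K^{1-c}$. Thus Theorem 2 needs both full-information losses and path length on triples.

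## Conclusion and Future Work

In tabular MDPs with full-information losses, dynamic regret does not require a stationary kernel. The comparator's occupancy path length accounts for both changing policies and changing dynamics. Against an oblivious adversary, the near-optimal rate is attainable efficiently without knowing that length. A version that counts changes holds for linear MDPs with only logarithmic dependence on $S$, while no such version holds for linear mixture MDPs.

Three questions remain open. The first is the $\sqrt H$ gap when $\bar P_K<H$. The second is whether linear MDPs admit an efficient algorithm whose bound depends on $\bar P_K$ instead of $N_K$. The third is whether the dependence on $\bar P_K$ can be made additive when the comparator's policy is fixed and only its transitions move.

## References

Appel, A.; and Kosoy, V. 2025. Regret Bounds for Robust Online Decision Making. In *COLT*.

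Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The Nonstochastic Multiarmed Bandit Problem. *SIAM Journal on Computing*, 32(1).

Awerbuch, B.; and Kleinberg, R. 2008. Online Linear Optimization and Adaptive Routing. *Journal of Computer and System Sciences*, 74(1).

Cassel, A.; and Rosenberg, A. 2024. Warm-up Free Policy Optimization: Improved Regret in Linear Markov Decision Processes. arXiv:2407.03065.

Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved Second-Order Bounds for Prediction with Expert Advice. *Machine Learning*, 66.

Even-Dar, E.; Kakade, S. M.; and Mansour, Y. 2009. Online Markov Decision Processes. *Mathematics of Operations Research*, 34(3).

Herbster, M.; and Warmuth, M. K. 1998. Tracking the Best Expert. *Machine Learning*, 32.

Jin, T.; Liu, J.; Rouyer, C.; Chang, W.; Wei, C.-Y.; and Luo, H. 2023. No-Regret Online Reinforcement Learning with Adversarial Losses and Transitions. In *NeurIPS*.

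Li, L.-F.; Zhao, P.; and Zhou, Z.-H. 2024a. Dynamic Regret of Adversarial MDPs with Unknown Transition and Linear Function Approximation. In *AAAI*.

Li, L.-F.; Zhao, P.; and Zhou, Z.-H. 2024b. Near-Optimal Dynamic Regret for Adversarial Linear Mixture MDPs. In *NeurIPS*.

Li, M.; and Tsuchiya, T. 2026. Minimax Optimal Regret Bound for Adversarial MDPs with Unknown Transitions. arXiv:2611.36511.

Luo, H.; and Schapire, R. E. 2015. Achieving All with No Parameters: AdaNormalHedge. In *COLT*.

Rosenberg, A.; and Mansour, Y. 2019. Online Convex Optimization in Adversarial Markov Decision Processes. In *ICML*.

Schlisselberg, O.; Lancewicki, T.; and Mansour, Y. 2026. Online Learning in MDPs with Partially Adversarial Transitions and Losses. arXiv:2602.09474.

Shalev-Shwartz, S. 2012. Online Learning and Online Convex Optimization. *Foundations and Trends in Machine Learning*, 4(2).

Tian, Y.; Wang, Y.; Yu, T.; and Sra, S. 2021. Online Learning in Unknown Markov Games. In *ICML*.

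Tiapkin, D.; Chzhen, E.; and Stoltz, G. 2025. Narrowing the Gap between Adversarial and Stochastic MDPs via Policy Optimization. In *AISTATS*.

Wang, Y.; Ji, K.; Shi, M.; and Zou, S. 2026. Minimax Optimal Adversarial Reinforcement Learning. arXiv:2611.38536.

Wei, C.-Y.; and Luo, H. 2021. Non-stationary Reinforcement Learning without Prior Knowledge: An Optimal Black-box Approach. In *COLT*.

Xie, T.; Foster, D. J.; Bai, Y.; Jiang, N.; and Kakade, S. M. 2023. The Role of Coverage in Online Reinforcement Learning. In *ICLR*.

Zhang, M. 2026a. Toward Optimal Switching Regret for Multi-Armed Bandits with Oblivious Adversary. arXiv:2609.13547.

Zhang, M. 2026b. B²OMD: Near-Optimal Regret Guarantee for Adversarial MDPs with Unknown Transitions and Bandit Feedback. arXiv:2611.38473.

Zhao, P.; Li, L.-F.; and Zhou, Z.-H. 2022. Dynamic Regret of Online Markov Decision Processes. In *ICML*.
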